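# Tight Bounds for Private Sparse Covariance Estimation under Spectral Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d$-dimensional sub-Gaussian covariance with $k$ nonzero entries per row can be estimated to operator-norm error $\alpha$, under $(\varepsilon,\delta)$-differential privacy, from $\widetilde O(k^2/\alpha^2+k\sqrt d/(\alpha\varepsilon))$ samples (Zhang, 2026). We determine how far this guarantee extends when the covariance is only within operator-norm distance $\gamma$ of a sparse matrix. It survives for $\gamma\le\alpha/(8\sqrt k)$. From $\gamma=6\alpha/\sqrt k$ until just below $\gamma=\alpha$, the sample complexity is
$$\widetilde\Theta\Big(\frac d{\alpha^2}+\frac{k\sqrt d}{\alpha\varepsilon}+\frac\gamma\alpha\cdot\frac{d\sqrt k}{\alpha\varepsilon}\Big).$$
Just above $\gamma=\alpha$, it equals the sample complexity of dense matrices. In particular, misspecification of half the target error turns $k\sqrt d$ into $d\sqrt k$.

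The lower bounds come from one family of dense, low-rank correlations that an expander makes nearly sparse. The family also shows that, with exact sparsity but only three bounded moments, $k^{3/2}\sqrt d$ samples are necessary for $k\le d^{1/3}$.

## 1 Introduction

Sparsity makes covariance estimation possible with far fewer observations than variables. If each row has at most $k$ nonzero entries, thresholding attains operator-norm error $\alpha$ from $\widetilde O(k^2/\alpha^2)$ samples (Bickel and Levina, 2008; Cai and Zhou, 2012).

Privacy brings back a dependence on the dimension. Kumar et al. (2026) proved that the privacy term is at least $k\sqrt d/(\alpha\varepsilon)$ and at most $k^{3/2}\sqrt d/(\alpha\varepsilon)$, up to logarithms. Zhang (2026) removed the extra $\sqrt k$ from the upper bound. That proof uses exact zeros in the covariance, and the paper asks for an extension to approximately sparse matrices.

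We measure approximate sparsity in the same norm as the loss. We assume that
$$\|\Sigma-M\|\le\gamma\quad\text{for some symmetric }M\text{ with at most }k\text{ nonzero entries per row}.\tag{1}$$
This allows, for example, any number of weak latent factors. When $\gamma$ is well below $\alpha$, the sparse matrix $M$ is itself an acceptable answer, so one might expect the sparse rate to persist. Earlier results leave the privacy term anywhere between $k\sqrt d/(\alpha\varepsilon)$ and the dense rate $d^{3/2}/(\alpha\varepsilon)$. *How much misspecification can the sparse rate tolerate, and what replaces it beyond that point?*

**Our contribution.** We answer both questions up to logarithmic factors. For any fixed $\xi\in(0,1)$ and $\delta\le\varepsilon/d$, Theorem 1 gives three regimes.

| Misspecification | Sample complexity |
|---|---|
| $\gamma\le\alpha/(8\sqrt k)$ | $\widetilde O\big(\frac{k^2}{\alpha^2}+\frac{k\sqrt d}{\alpha\varepsilon}\big)$ |
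| $6\alpha/\sqrt k\le\gamma\le(1-\xi)\alpha$ | $\widetilde\Theta\big(\frac d{\alpha^2}+\frac{k\sqrt d}{\alpha\varepsilon}+\frac{\gamma d\sqrt k}{\alpha^2\varepsilon}\big)$ |
| $\gamma\ge(1+\xi)\alpha$ | $\widetilde\Theta\big(\frac d{\alpha^2}+\frac{d^{3/2}}{\alpha\varepsilon}\big)$ |

For $k\ll\sqrt d$, the cost therefore jumps from $k\sqrt d$ to $d$ at a misspecification much smaller than the target error. It then grows to $d\sqrt k$, and jumps again at $\gamma=\alpha$. In the middle regime, sparsity saves nothing without privacy, yet it still reduces the privacy cost polynomially.

Theorem 2 transfers the obstruction to exactly sparse covariances. Under $p<4$ bounded moments, the rate $k\sqrt d$ is unattainable.

**Technical ingredients.** Zhang's mechanism exploits the fact that randomly discarding and reweighting entries changes a matrix little in operator norm. The same fact limits the result, because some dense matrices that are hard to learn must then be nearly sparse. We develop this in three steps.

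- **(i) A nearly sparse orbit.** We hide independent rotations in a dense cross-covariance of rank $r\asymp k\gamma^2/\alpha^2$. A Ramanujan graph gives a $k$-sparse approximation for every choice of the rotations.
- **(ii) One information inequality.** Integration by parts on the rotation group bounds an estimator's squared correlation with the truth. This gives all our lower bounds, at constant success probability and without logarithmic loss.
- **(iii) A correction from few matrix–vector products.** After thresholding, the missing part of $M$ has small row sums. We fit it with few matrix–vector products, and show that $T$ exact products can be simulated privately at sample cost $\widetilde O(d\sqrt T/(\alpha\varepsilon))$.

**Related work.** The closest results are those of Zhang (2026) and Kumar et al. (2026), which concern $\gamma=0$. Our first stage is a streamlined form of Zhang's mechanism. Cai, Xia and Zha (2024) identified the privacy cost $d\sqrt r$ for rank-$r$ spiked models, with a lower bound for exponentially small $\delta$. Our middle regime shows that this cost appears inside nearly sparse models, and that nothing harder does beyond the sparse rate itself. Appendix A credits the other tools we use.

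## 2 Preliminaries

**Nearly sparse covariance.** We normalize the sub-Gaussian scale to one. Let $\mathcal P(k,\gamma)$ be the class of mean-zero distributions on $\mathbb R^d$ such that $\mathbb Ee^{u^\top X}\le e^{|u|^2/2}$ for all $u$, and whose covariance $\Sigma$ satisfies (1).

**Definition 1 (Differential privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(D)\in E)\le e^\varepsilon\Pr(\mathcal M(D')\in E)+\delta$ for all events $E$ and all datasets $D,D'$ differing in one record. It is $\rho$-zCDP if, for all $t>1$, the order-$t$ Rényi divergence between these two laws is at most $t\rho$.

We use four facts from Bun and Steinke (2016):

- zCDP parameters add under adaptive composition.
- $\varepsilon_0$-DP implies $\varepsilon_0^2/2$-zCDP.
- Adding $\mathcal N(0,s^2I)$ to a query of Euclidean sensitivity $\Delta$ is $\Delta^2/(2s^2)$-zCDP.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

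**Private estimation objective.** Let $n^\star$ be the least number of i.i.d. samples from which some $(\varepsilon,\delta)$-DP estimator achieves $\Pr(\|\widehat\Sigma-\Sigma\|\le\alpha)\ge2/3$ for every distribution in $\mathcal P(k,\gamma)$. The estimator knows $k$ and $\gamma$, and its output need not be sparse.

**Additional notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the operator, Frobenius and Schatten norms, and $|\cdot|$ for the Euclidean norm. Let $\mathcal K_\Lambda$ be the set of symmetric matrices whose absolute row sums are at most $\Lambda$. For $K\in\mathcal K_\Lambda$, the Schur test gives
$$\textstyle\sum_{i,j}|K_{ij}x_iy_j|\le\Lambda|x||y|,\qquad\text{and hence}\qquad\|K\|\le\Lambda.\tag{2}$$
The map $\operatorname{soft}_t(x)=\operatorname{sign}(x)(|x|-t)_+$ acts entrywise. For a position $e=(i,j)$ with $i\le j$, let $B_e$ be the symmetric 0–1 matrix supported on $(i,j)$ and $(j,i)$. The letters $c,C$ denote universal constants. Tildes hide polylogarithmic factors in $d,1/\alpha,1/\varepsilon,1/\delta$.

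## 3 The hard family and the matching mechanism

**The hard family.** Fix integers $r\ge2$ and $b\ge1$ with $m=rb\le d/2$. Let $\mathbb G$ be the group of matrices $O=\operatorname{diag}(O_1,\dots,O_b)$ with $O_i\in SO(r)$. For a $b\times b$ matrix $Q$ with $\|Q\|\le1/4$, put $\bar Q=Q\otimes I_r$ and
$$\Sigma_Q(O)=\begin{pmatrix}\frac12I_m&O\bar Q\\ \bar Q^\top O^\top&\frac12I_m\end{pmatrix}.$$
We pad samples with zero coordinates to reach dimension $d$. Three properties are immediate:

- The spectrum of $\Sigma_Q(O)$ lies in $[1/4,3/4]$, so the corresponding Gaussian meets the sub-Gaussian condition.
- $\|\Sigma_Q(O)-\Sigma_{Q'}(O)\|=\|Q-Q'\|$.
- If $Q$ has at most $h$ nonzeros in each row and column, then $\Sigma_Q(O)$ has at most $hr+1$ per row.

Let $\Pi_0=\mathbf 1\mathbf 1^\top/b$. Marcus, Spielman and Srivastava (2018) prove that for every $b$ and every $h\ge3$, some average $A$ of $h$ permutation matrices of order $b$ satisfies
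$$\|A-\Pi_0\|\le2\sqrt{h-1}/h\le2/\sqrt h.\tag{3}$$
Hence $\Sigma_{a\Pi_0}(O)$, whose cross-covariance has rank $r$ and norm $a$, lies within $2a/\sqrt h$ of the $(hr+1)$-sparse covariance $\Sigma_{aA}(O)$.

**Stage I: Sparse release.** The mechanism splits the data into halves $D_1,D_2$ of size $n$. It soft-thresholds the empirical covariance of $D_1$ and releases the result privately.

**Stage II: Spectral correction.** Let $S_2$ be the empirical second-moment matrix of $D_2$, and let $N$ be a symmetric Gaussian noise matrix. The mechanism fits a correction in $\mathcal K_\Lambda$ using only products with $S_2+N$. Its noise level is set by the number of products.

Put $\omega=\alpha/(8k)$ if $\gamma\le\alpha/(8\sqrt k)$, and $\omega=\alpha/\sqrt d$ otherwise. Put $\Lambda=3\sqrt k\gamma+2k\omega$ and $\rho=\varepsilon^2/(16\log(1/\delta))$.

> **Algorithm 1** (for $\gamma\le(1-\xi)\alpha$)
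> 1. Clip the coordinates in $D_1$ at $R=C\sqrt{\log(nd)}$, and form their second-moment matrix $S_1$.
> 2. Set $F=\operatorname{soft}_{\omega+\gamma/\sqrt k}(S_1)$. Release $\widehat F$ by Lemma 3, with $\kappa=\min\{2k,d\}$ and budget $\rho$.
> 3. If $\gamma\le\alpha/(8\sqrt k)$, return $\widehat F$.
> 4. Run the algorithm of Lemma 5 on $Y=S_2+N-\widehat F$, with $g=(1-2\xi/3)\alpha$ and $\zeta=\xi/8$. Simulate its products by Lemma 4, with budget $\rho$. Call the output $K$.
> 5. Return $\widehat F+K$.

## 4 Analysis of the Lower and Upper Bounds

**Theorem 1 (Sample complexity under misspecification).** *Let $\xi\in(0,1)$, $d\ge C/\xi^2$, $3\le k\le d$, $0<\alpha\le1/8$, $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/d$. Up to factors polynomial in $\xi$, the following hold.*

1. *If $\gamma\le\alpha/(8\sqrt k)$, then $\Omega\big(\frac{k\sqrt d}{\alpha\varepsilon}\big)\le n^\star\le\widetilde O\big(\frac{k^2}{\alpha^2}+\frac{k\sqrt d}{\alpha\varepsilon}\big)$.*
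2. *If $6\alpha/\sqrt k\le\gamma\le(1-\xi)\alpha$, then $n^\star=\widetilde\Theta\big(\frac d{\alpha^2}+\frac{k\sqrt d}{\alpha\varepsilon}+\frac{\gamma d\sqrt k}{\alpha^2\varepsilon}\big)$.*
3. *If $\gamma\ge(1+\xi)\alpha$, then $n^\star=\widetilde\Theta\big(\frac d{\alpha^2}+\frac{d^{3/2}}{\alpha\varepsilon}\big)$.*

*The lower bounds hold for Gaussian data and lose no logarithms. The lower bounds $\Omega(d/\alpha^2)$ hold without privacy.*

**Theorem 2 (Exact sparsity, heavy tails).** *Let $2<p\le4$, $d\ge C$, $129\le k\le d$, $\alpha\le1/32$, $\varepsilon\le1$ and $\delta\le\varepsilon/d$. Consider the mean-zero distributions with exactly $k$-row-sparse covariance and $\mathbb E|u^\top X|^p\le4$ for all unit $u$. Any $(\varepsilon,\delta)$-DP estimator with error at most $\alpha$ and success probability $2/3$ on this class needs*
$$n\ge c\min\Big\{\frac d{\alpha^2},\ \frac{\sqrt d}\varepsilon\Big(\frac{\sqrt k}{56\alpha}\Big)^{p/(p-2)}\Big\}.$$

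For $p<4$, the exponent of $k$ exceeds one. At $p=3$, with constant $\alpha,\varepsilon$ and $k\le d^{1/3}$, the bound is $\Omega(k^{3/2}\sqrt d)$.

We now prove both theorems from the lemmas in Appendices B and C.

### 4.1 The lower bounds

Let $\Pi$ be $\Pi_0$ or $I_b$. In both cases $\Pi$ is a projection with constant diagonal, whose value we call $\pi$. Draw $O$ from the Haar measure on $\mathbb G$, and draw the data from $\mathcal N(0,\Sigma_{a\Pi}(O))$. Here $a=(1+\chi)\alpha$, where $\chi$ will be $\xi$ or $1$. We always take $b=\lfloor d/(2r)\rfloor$, so that $m\ge d/4$.

**From accuracy to correlation.** Let $\widehat\Theta$ be the block of $\widehat\Sigma$ that estimates $aO\bar\Pi$. Put $W=\widehat\Theta/(2a)$ if $\|\widehat\Theta\|\le2a$, and $W=0$ otherwise. Define
$$f=\langle W,O\bar\Pi\rangle/(\pi m).$$
The matrix $O\bar\Pi$ has $\pi m$ nonzero singular values, all equal to one. When the estimator succeeds, we therefore have $f\ge(a-\alpha)/(2a)\ge\chi/4$. Hence $\mathbb Ef^2\ge\chi^2/24$.

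Apply Lemma 1 with $\lambda_i=a\sqrt\pi$, first with $\mathcal I=[n]$ and then with $\mathcal I=\emptyset$. Since $d\ge C/\xi^2$, the term $4/(rm)$ is at most $\chi^2/48$. We obtain
$$n\ge c\chi^4\frac r{\pi a^2}\qquad\text{and}\qquad n\ge c\chi^2\frac{r\sqrt{m/\pi}}{a\varepsilon}.\tag{4}$$
The first inequality does not use privacy. For $\Pi=\Pi_0$ we have $\pi=r/m$, and (4) becomes
$$n\ge c\chi^4\frac m{a^2}\qquad\text{and}\qquad n\ge c\chi^2\frac{m\sqrt r}{a\varepsilon}.\tag{5}$$

**Exact sparsity.** Take $\Pi=I_b$, $\chi=1$ and $r=\min\{k-1,\lfloor d/2\rfloor\}$. The covariance is $k$-sparse, and (4) gives $n\ge ck\sqrt d/(\alpha\varepsilon)$ for every $\gamma$. This recovers the privacy lower bound of Kumar et al. (2026).

**The middle regime.** Take $\Pi=\Pi_0$, $\chi=1$, and
$$h=\lceil16\alpha^2/\gamma^2\rceil,\qquad r=\lfloor(k-1)/h\rfloor.$$
Since $\gamma\le\alpha$, we have $16\le h\le17\alpha^2/\gamma^2$. Since $k\ge36\alpha^2/\gamma^2$, we have $k-1\ge2h$. It follows that $2\le r\le d/2$ and $r\ge k\gamma^2/(36\alpha^2)$.

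By (3), every $\Sigma_{a\Pi_0}(O)$ is within $4\alpha/\sqrt h\le\gamma$ of a $k$-sparse covariance. Now (5) gives $n\ge cd/\alpha^2$ and $n\ge c\gamma d\sqrt k/(\alpha^2\varepsilon)$. Together with the exactly sparse bound, this proves the lower bound in part 2.

**The dense regime.** Take $r=\lfloor d/2\rfloor$, so that $b=1$, and take $\chi=\xi$. The covariance is within $a\le\gamma$ of a diagonal matrix. Then (5) proves the lower bound in part 3.

**Proof of Theorem 2.** The idea is to let rare, large observations supply the difference between the dense matrix and its sparsification. Take $r=2$, $h=\lfloor(k-1)/2\rfloor\ge64$, $a=4\alpha$, and $A$ from (3). Set
$$Q=\tfrac{\sqrt h}8(A-\Pi_0),\qquad\tau=\frac{8a}{\sqrt h},\qquad\eta=\tau^{p/(p-2)}.$$
Then $\|Q\|\le1/4$ and $\eta\le\tau\le1/8$. Given $O$, draw each record from the mixture
$$(1-\eta)\,\mathcal N\big(0,\Sigma_{a\Pi_0/(1-\eta)}(O)\big)+\eta\,\mathcal N\big(0,\eta^{-2/p}\Sigma_Q(O)\big).$$

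A centered Gaussian of variance at most $3/4$ has $p$-th absolute moment at most $2$, so the moment condition holds. The diagonal blocks of the covariance are multiples of the identity. Since $\eta^{1-2/p}=\tau$, its off-diagonal block is $O(a\bar\Pi_0+\tau\bar Q)=aO\bar A$. The covariance is therefore exactly $k$-sparse.

On success, $\|\widehat\Theta-aO\bar\Pi_0\|\le\alpha+2a/\sqrt h\le a/2$. With $\Pi=\Pi_0$, this again gives $\mathbb Ef^2\ge1/24$.

Condition on the component labels, and apply Lemma 1 with $\mathcal I$ the set of records from the first component. These records have $\lambda_i\le2a/\sqrt b$, and the others have $\lambda_i\le1/4$. Averaging over the labels gives
$$\frac1{24}\le2\Big[\frac1m+8a\sqrt{\frac nb}+\frac{10\varepsilon\eta n}{4\sqrt m}\Big].$$
Thus $n\ge c\min\{d/\alpha^2,\sqrt d/(\varepsilon\eta)\}$. Finally, $h\ge k/3$ gives $\tau\le56\alpha/\sqrt k$. ∎

### 4.2 The upper bounds

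**Privacy.** On every input, each entry of $F$ has sensitivity at most $2R^2/n$, because soft thresholding is 1-Lipschitz. Lemmas 3 and 4 make Algorithm 1 $2\rho$-zCDP, and hence $(\varepsilon,\delta)$-DP.

**Sampling error.** We use standard sub-Gaussian covariance bounds (Wainwright, 2019, Chapter 6). For $t\le1$, with probability $0.99$, the empirical covariance has entrywise error at most $t$ once $n\ge Ct^{-2}\log d$. It has operator-norm error at most $t$ once $n\ge Cd/t^2$. With probability $0.99$, no coordinate is clipped in Step 1.

Thus for $n\ge C\omega^{-2}\log d$, we may assume that $S_1$ is entrywise within $\omega$ of $\Sigma$. By Lemma 2, $F$ is then $2k$-row-sparse and $M-F\in\mathcal K_\Lambda$. By Lemma 3, with probability $0.99$,
$$\|\widehat F-F\|\le\widetilde O\big(k\sqrt d/(n\varepsilon)\big).\tag{6}$$

**Small misspecification.** Under the sample size in part 1, the right side of (6) is at most $\alpha/4$. By (2),
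$$\|\widehat F-\Sigma\|\le\alpha/4+\Lambda+\gamma\le\alpha/4+4\sqrt k\gamma+2k\omega\le\alpha.$$

**The middle regime.** Here $\Lambda=3\sqrt k\gamma+2k\alpha/\sqrt d$ and $g\ge\alpha/3$. Up to powers of $\xi$, Lemma 5 uses $T$ products, where
$$\sqrt T=\widetilde O\big(1+\sqrt k\gamma/\alpha+k/\sqrt d\big).$$
The first summand is dominated by the second. By Lemma 4, $\|N\|\le\widetilde O(d\sqrt T/(n\varepsilon))$. The sample size in part 2 therefore ensures
$$\|\widehat F-F\|\le\xi\alpha/6\qquad\text{and}\qquad\|S_2+N-\Sigma\|\le\xi\alpha/6.$$

Consequently $\|Y-(M-F)\|\le\gamma+\xi\alpha/3\le g$, which is the hypothesis of Lemma 5. That lemma gives $\|Y-K\|\le(1+\xi/2)g\le(1-\xi/6)\alpha$. Hence
$$\|\widehat F+K-\Sigma\|\le\|K-Y\|+\|S_2+N-\Sigma\|\le\alpha.$$
The failure probabilities, including that of the simulation, sum to less than $1/3$.

**The dense regime.** Apply Lemma 4 with $T=d$ and output $S_2+N$. This is the usual Gaussian mechanism (Dwork et al., 2014), and it attains the bound in part 3. The proof of Theorem 1 is complete. ∎

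## 5 Discussion

For $k\ll\sqrt d$, the sparse private rate tolerates misspecification of order $\alpha/\sqrt k$ and no more. This also limits oracle inequalities. Let $\gamma(\Sigma)$ be the least $\gamma$ for which (1) holds. Suppose an estimator guarantees error $\mu\gamma(\Sigma)+\alpha$, where $1\le\mu\le\sqrt k/12$ and $\alpha\le1/16$. Applying Theorem 1 with accuracy $2\alpha$ and $\gamma=\alpha/\mu$ shows that it needs $\Omega(d/\alpha^2+d\sqrt k/(\mu\alpha\varepsilon))$ samples.

Three questions remain. First, we locate the first transition only between the constants $1/8$ and $6$. Second, we have not optimized the dependence on $\xi$, which governs the window around $\gamma=\alpha$. Third, Theorem 2 has no matching upper bound. In particular, we do not know whether four moments suffice for the rate $k\sqrt d$.

### AI use statement

This paper, including its proofs, was written by an AI model.

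## A Additional Related Works

**Approximate sparsity.** The non-private literature mostly imposes entrywise $\ell_q$ constraints (Cai and Zhou, 2012), or proves oracle inequalities with entrywise approximation terms (Rigollet and Tsybakov, 2012). Condition (1) instead allows dense perturbations with large row sums.

**Private lower bounds.** Lemma 1 belongs to the fingerprinting and score-attack tradition (Bun et al., 2014; Cai et al., 2023). Portella and Harvey (2024) use a Stein identity for covariance matrices, and Narayanan (2024) proves the dense rate $d^{3/2}/(\alpha\varepsilon)$. What part 3 of Theorem 1 adds is that this rate begins at $\gamma=\alpha$. Sparse covariances with dense leading eigenvectors appear in the pure-DP lower bound for PCA of Kumar et al. (2026).

**Matrix–vector algorithms.** Hardt and Price (2014) privatize the power method by perturbing each product. The Gaussian conditioning in Lemma 4 is familiar from query lower bounds (Simchowitz et al., 2018). Lemma 5 combines the method of Frank and Wolfe (1956) with Gaussian sketching in the style of Arora and Kale (2007). Amsel et al. (2024) and Musco and Ramesh (2026) study sparse approximation from products, with a known pattern and Frobenius loss.

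## B Supporting lemma for the lower bounds

**Lemma 1 (Information inequality).** *Let $O$ be Haar distributed on $\mathbb G$. Given $O$, let $X_i\sim\mathcal N(0,c_i\Sigma_{Q_i}(O))$ be independent, where $c_i>0$ and $\|Q_i\|\le1/4$ are fixed. Let $\lambda_i$ bound the Euclidean norms of the rows of $Q_i$.*

*Let $W$ be a randomized function of the data with $\|W\|\le1$, and define $f$ as in Section 4.1. Let $\mathcal I\subseteq[n]$. If $\mathcal I\ne[n]$, assume that $W$ is $(\varepsilon,\delta)$-DP with $\varepsilon\le1$ and $\delta\le\varepsilon/d$. Then*
$$\mathbb Ef^2\le\frac4r\Big[\frac1m+\Big(8r\sum_{i\in\mathcal I}\lambda_i^2\Big)^{1/2}+\frac{10\varepsilon}{\sqrt m}\sum_{i\notin\mathcal I}\lambda_i\Big].$$

*Proof.* Let $\Omega_j$ range over the matrices $(e_ue_v^\top-e_ve_u^\top)/\sqrt2$ with $u<v$ in the same block. There are $m(r-1)/2$ of them, they are orthonormal, and $\sum_j\Omega_j^2=-\frac{r-1}2I$. Define $\partial_j\psi(O)=\frac d{dt}\psi(e^{t\Omega_j}O)|_{t=0}$ and $\nabla=(\partial_j)_j$.

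Let $\Omega$ be block diagonal, and let the rows of $Q$ have norm at most $\lambda$. The $(u,v)$ block of $\Omega O\bar Q$ is $Q_{uv}$ times the $u$-th diagonal block of $\Omega O$. Therefore
$$\|\Omega O\bar Q\|_F\le\lambda\|\Omega\|_F.\tag{7}$$

*Derivatives of $f$.* Hold $W$ fixed. Then $|f|\le1$ and $\sum_j\partial_j^2f=-\frac{r-1}2f$. The rows of $\Pi$ have norm $\sqrt\pi$, so (7) gives
$$|\langle W,\Omega O\bar\Pi\rangle|=|\langle W\bar\Pi,\Omega O\bar\Pi\rangle|\le\sqrt{\pi m}\,\sqrt\pi\,\|\Omega\|_F.$$
Hence $|\nabla f|\le m^{-1/2}$. The vector $\varphi=f\nabla f$ obeys the same bound.

*Scores.* Let $p_{i,O}$ be the density of $X_i$, and put $z_i=\nabla\log p_{i,O}(X_i)$. Given $O$, these vectors are independent and centered. The Fisher information of $\mathcal N(0,\Sigma)$ in direction $\dot\Sigma$ is $\frac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2$, which is unchanged by the scale $c_i$. Using $\|\Sigma_{Q_i}(O)^{-1}\|\le4$ and (7), we get
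$$\mathbb E[\langle v,z_i\rangle^2\mid O]\le16\lambda_i^2|v|^2,\qquad\mathbb E|z_i|^2\le8mr\lambda_i^2.\tag{8}$$

*Integration by parts.* Haar invariance gives $\int\partial_j\psi\,dO=0$ for smooth $\psi$. Apply this to $\psi=f\,\partial_jf\prod_ip_{i,O}(x_i)$ with $(x,W)$ fixed, and sum over $j$. Then integrate over $x$ and over $W$, whose law given $x$ does not involve $O$. The result is
$$\frac{r-1}2\,\mathbb Ef^2=\mathbb E|\nabla f|^2+\sum_i\mathbb E\langle\varphi,z_i\rangle.\tag{9}$$
The first term on the right is at most $1/m$. By Cauchy–Schwarz and (8), the indices in $\mathcal I$ contribute at most $(8r\sum_{i\in\mathcal I}\lambda_i^2)^{1/2}$.

*Private records.* Fix $i\notin\mathcal I$, and let $V=\langle\varphi,z_i\rangle$. Define $V'$ with the same $z_i$, but with $W$ computed after replacing $X_i$ by a conditionally independent copy. Given $O$, the vector $z_i$ is independent of this new output. So $\mathbb EV'=0$, and (8) gives $\mathbb E|V'|\le4\lambda_i/\sqrt m$.

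Given $O$ and both datasets, $V$ and $V'$ are the same function of the respective outputs, and this function is bounded by $|z_i|/\sqrt m$. Apply privacy to its positive and negative parts, and then average:
$$\mathbb EV\le\mathbb EV'+(e^\varepsilon-1)\mathbb E|V'|+\frac{2\delta\,\mathbb E|z_i|}{\sqrt m}\le\frac{10\varepsilon\lambda_i}{\sqrt m}.$$
The last step uses $e^\varepsilon-1\le1.72\varepsilon$ and $\sqrt{8mr}\le\sqrt2d$. Substituting in (9) and using $r-1\ge r/2$ proves the lemma. ∎

## C Supporting lemmas for the upper bounds

**Lemma 2 (Thresholding).** *Assume (1), and let $S$ be symmetric and entrywise within $\omega$ of $\Sigma$. Then $F=\operatorname{soft}_{\omega+\gamma/\sqrt k}(S)$ has at most $2k$ nonzeros per row, and $M-F\in\mathcal K_{3\sqrt k\gamma+2k\omega}$.*

*Proof.* Each row of $E=\Sigma-M$ has Euclidean norm at most $\gamma$. If $M_{ij}=0$ and $F_{ij}\ne0$, then $|E_{ij}|>\gamma/\sqrt k$ and $|F_{ij}|\le|E_{ij}|$. A row has at most $k$ such positions.

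If $M_{ij}\ne0$, then $|F_{ij}-M_{ij}|\le|E_{ij}|+2\omega+\gamma/\sqrt k$. By Cauchy–Schwarz over at most $2k$ positions, each absolute row sum of $M-F$ is at most $\sqrt{2k}\gamma+2k\omega+\sqrt k\gamma$. ∎

The next lemma follows the multiscale sampling idea of Zhang (2026). We include a proof because we apply it to a thresholded matrix.

**Lemma 3 (Sparse release).** *Let $F(D)$ be a symmetric matrix whose entries have sensitivity at most $\Delta$, and let $1\le\kappa\le d$. There is a $\rho$-zCDP mechanism such that, whenever $F(D)$ is $\kappa$-row-sparse, with probability $0.99$,*
$$\|\widehat F-F\|\le C(\log d)^{7/2}\kappa\sqrt d\,\Delta/\sqrt\rho.$$

*Proof.* Set $H=C\log d$, $\theta=CH^2\kappa\sqrt d\Delta/\sqrt\rho$ and $L=\lfloor\log_4\kappa\rfloor$. For $0\le\ell\le L$, put
$$t_\ell=2^\ell\theta/\kappa,\qquad p_\ell=4^{\ell-L},\qquad s_\ell=\lceil dH\kappa p_\ell\rceil.$$
These satisfy $\kappa p_\ell\ge1$, $t_\ell/p_\ell\le\theta$ and $\theta^2/(4\kappa)\le t_\ell^2/p_\ell\le\theta^2/\kappa$.

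Let $\phi_\ell=\operatorname{soft}_{t_\ell}-\operatorname{soft}_{t_{\ell+1}}$ for $\ell<L$, and let $\phi_L=\operatorname{soft}_{t_L}$. These functions are 1-Lipschitz and sum to $\operatorname{soft}_{t_0}$. Each $\phi_\ell$ vanishes on $[-t_\ell,t_\ell]$, and $|\phi_\ell|\le t_\ell$ for $\ell<L$.

*Mechanism.* At level $\ell$, draw independent $U_{e\ell}\sim\operatorname{Bernoulli}(p_\ell)$, and call $e$ active if $U_{e\ell}=1$. Give each active position the score $|F_e|$, and add a stop symbol with score $t_\ell/2$.

Sample these options without replacement, with probabilities proportional to $\exp(4H\cdot\text{score}/t_\ell)$, until the stop symbol appears or $s_\ell$ positions are chosen. Call the chosen set $J_\ell$. With fresh standard Gaussians $Z_{e\ell}$, output
$$\widehat F=\sum_\ell p_\ell^{-1}\sum_{e\in J_\ell}\big(\phi_\ell(F_e)+t_\ell Z_{e\ell}\big)B_e.$$

*Privacy.* Each draw is $(8H\Delta/t_\ell)$-DP, and each noisy value is $\Delta^2/(2t_\ell^2)$-zCDP. The total zCDP cost is at most $\sum_\ell33H^2s_\ell\Delta^2/t_\ell^2=O(H^4d\kappa^2\Delta^2/\theta^2)$, which is at most $\rho$.

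*Accuracy.* By Chernoff's bound, a given row has more than $H\kappa p_\ell$ active nonzero positions with probability at most $e^{-H}$. A given draw falls at least $t_\ell/2$ below the best available score with probability at most $d^2e^{-2H}$. A union bound excludes all these events.

The set $J_\ell$ then contains only nonzero positions. It also contains every active position with $|F_e|>t_\ell$, since there are at most $s_\ell$ active nonzero positions. Therefore
$$\widehat F-F=(\operatorname{soft}_{t_0}(F)-F)+\sum_{\ell<L}\sum_e\Big(\frac{U_{e\ell}}{p_\ell}-1\Big)\phi_\ell(F_e)B_e+\sum_\ell\frac{t_\ell}{p_\ell}\sum_{e\in J_\ell}Z_{e\ell}B_e.$$

The first term has norm at most $\kappa t_0=\theta$. The second is a sum of independent centered matrices of norm at most $\theta$, with matrix variance $v\le L\theta^2$. Given the sets $J_\ell$, the third is a Gaussian series with matrix variance $v\le H(L+1)\theta^2$.

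The matrix Bernstein and Gaussian series inequalities (Tropp, 2012) bound each of the last two terms by $C(\sqrt{vH}+\theta H)$, except with probability $2de^{-H}$. The total error is $O(H^{3/2}\theta)$. ∎

**Lemma 4 (Private simulation of products).** *Let $\mathcal A$ be a randomized algorithm that accesses a symmetric matrix through at most $T$ adaptive matrix–vector products, and let $\rho\le1$. There is a $\rho$-zCDP mechanism with the following property.*

*On $n$ i.i.d. sub-Gaussian samples with empirical second-moment matrix $S$, its output can be coupled to equal $\mathcal A(S+N)$ with probability $0.99$. Here $N$ is symmetric and independent of the data and of the randomness of $\mathcal A$. With probability $0.99$,*
$$\|N\|\le C\log(nd)\,d\sqrt{T/\rho}\,/n.$$

*Proof.* By linearity and Gram–Schmidt, we may assume that the queries $u_1,u_2,\dots$ are orthonormal. There are then at most $d$ of them. Put
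$$R'=C\sqrt d\log(nd),\qquad s=R'\sqrt{2T/\rho}/n,\qquad N=s(Z+Z^\top)/\sqrt2,$$
where $Z$ has independent standard Gaussian entries. The standard bound $\|N\|\le Cs\sqrt d$ gives the last claim.

Let $P_t$ project onto the orthogonal complement of $u_1,\dots,u_{t-1}$. By symmetry, earlier answers determine $(I-P_t)(S+N)u_t$. The law of $N$ is rotation invariant, and its upper-triangular entries are independent. By induction, given the data and earlier answers, $P_tNP_t$ therefore has the same Gaussian law on the range of $P_t$. So the new part of the answer is distributed as
$$P_t(Su_t+sg_t+sg_t'u_t),$$
where $g_t\in\mathbb R^d$ and $g_t'\in\mathbb R$ are fresh standard Gaussians.

The mechanism uses this formula, but projects each summand $X_i\langle X_i,u_t\rangle$ of $nSu_t$ onto the ball of radius $R'$. Each step has sensitivity $2R'/n$, so the transcript is $\rho$-zCDP. The simulation is exact unless some summand has norm greater than $R'$.

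To bound that event, run the mechanism with $X_i$ replaced by an independent copy, and let $u_t'$ be the resulting query. Since $u_t'$ is independent of $X_i$, sub-Gaussian tails give $\Pr(|X_i||\langle X_i,u_t'\rangle|>R')\le(100nd)^{-4}$.

The order-2 Rényi divergence between the laws of $(X_i,u_t)$ and $(X_i,u_t')$ is at most $2\rho$. By Cauchy–Schwarz, the corresponding probability for $u_t$ is at most $e^\rho(100nd)^{-2}$. A union bound over $i$ and $t$ finishes the proof. ∎

**Lemma 5 (Fitting a matrix with small row sums).** *Let $\Lambda,g>0$ and $0<\zeta\le1/4$ be given. There is a randomized algorithm making*
$$T\le(1+\Lambda/g)^2\operatorname{poly}\big(\zeta^{-1},\log d,\log(2+\Lambda/g)\big)$$
*products with a symmetric matrix $Y$, with the following property. If $\|Y-K^*\|\le g$ for some $K^*\in\mathcal K_\Lambda$, then with probability $0.99$ it outputs $K$ with $\|Y-K\|\le(1+4\zeta)g$.*

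*Proof.* Rescale so that $g=1$. Choose an even $q=O(\zeta^{-1}\log d)$ with $d^{1/q}\le1+\zeta$. Put
$$\eta=\frac\zeta{9q},\qquad K_0=0,\qquad\theta_t=(1+\zeta)(1+\Lambda)(1-\eta\zeta)^{t/2}.$$
The algorithm returns $K_t$ at the first $t$ with $\theta_t<1+4\zeta$. This takes at most $t_*=O(q\zeta^{-2}\log(2+\Lambda))$ rounds. We show by induction that $E_t=Y-K_t$ satisfies $\|E_t\|_q\le\theta_t$. This holds at $t=0$ by (2).

*One round.* Put $\nu=\min\{1,\zeta/(4\Lambda)\}$ and $w=\lceil C\nu^{-2}\log(dt_*)\rceil$. Draw a fresh $d\times w$ standard Gaussian matrix $G$. Using $wq/2$ products, compute
$$\Psi=w^{-1}(E_t^{q/2}G)(E_t^{q/2-1}G)^\top.$$
Let $V$ maximize $\langle\Psi,V\rangle$ over $\{V\in\mathcal K_\Lambda:\|V-K_t\|\le2\theta_t\}$. This is a semidefinite program. The matrix $K^*$ is feasible, because $\|K^*-K_t\|\le1+\theta_t$. Set $K_{t+1}=K_t+\eta(V-K_t)$. The total number of products is at most $t_*wq/2$, as claimed.

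*The sketch is accurate on all of $\mathcal K_\Lambda$.* Each entry of $\Psi$ averages $w$ independent products of two centered Gaussians, and $\mathbb E\Psi=E_t^{q-1}$. Bernstein's inequality gives, with probability $0.99$ over all entries and rounds,
$$|\Psi_{ij}-(E_t^{q-1})_{ij}|\le\nu\sqrt{(E_t^q)_{ii}(E_t^{q-2})_{jj}}.$$
Write $x=\|E_t\|_q$. Hölder's inequality gives $\operatorname{tr}E_t^{q-2}\le d^{2/q}x^{q-2}$. By (2), every $K\in\mathcal K_\Lambda$ then satisfies
$$|\langle\Psi-E_t^{q-1},K\rangle|\le\nu\Lambda d^{1/q}x^{q-1}\le\tfrac\zeta2x^{q-1}.$$

For $x>0$, let $J=E_t^{q-1}/x^{q-1}$. This matrix has dual Schatten norm one. The optimality of $V$ gives
$$\langle J,V-K_t\rangle\ge\langle J,K^*-K_t\rangle-\zeta=x-\langle J,Y-K^*\rangle-\zeta\ge x-1-2\zeta.\tag{10}$$

*Descent.* Ball, Carlen and Lieb (1994) prove that for $q\ge2$,
$$\tfrac12\big(\|E+U\|_q^2+\|E-U\|_q^2\big)\le\|E\|_q^2+(q-1)\|U\|_q^2.$$
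Hence $u\mapsto\|E-uU\|_q^2-(q-1)u^2\|U\|_q^2$ is concave, and it lies below its tangent at zero. Apply this with $E=E_t$ and $U=V-K_t$, noting that $\|U\|_q\le3\theta_t$. Together with (10), it gives
$$\|E_{t+1}\|_q^2\le x^2-2\eta x(x-1-2\zeta)+9q\eta^2\theta_t^2.$$
This inequality also holds when $x=0$. Its right side is increasing in $x$, so we may replace $x$ by $\theta_t$. Since $\theta_t\ge1+4\zeta$, we have $1-(1+2\zeta)/\theta_t\ge\zeta$. Therefore
$$\|E_{t+1}\|_q^2\le\theta_t^2(1-2\eta\zeta+\eta\zeta)=\theta_{t+1}^2.$$
This completes the induction. At termination, $\|Y-K_t\|\le\|E_t\|_q<1+4\zeta$. ∎
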